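# Optimal Counterfactual Fairness with a Partially Known Causal Graph: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction is counterfactually fair if it would not have changed had the individual's sensitive attribute been different. When the causal graph is known only up to a maximally oriented partially directed acyclic graph (MPDAG), existing exact guarantees discard every attribute that might descend from the sensitive one. Descendants can be used if the effect of the sensitive attribute cancels. The cancellation differs between DAGs, however, and Zuo et al. (2022) left open how to achieve it without enumerating them. We solve this problem for continuous features whose mechanisms are increasing in their noise. One application of Meek's rules yields a representation that is fair in every DAG of the class. It consists of the definite non-descendants and the conditional ranks of certain descendants. We prove that it is complete: for a generic distribution, every fair predictor is a function of it. (If the sensitive attribute is binary and has unoriented edges, the predictor must be assumed continuous.) We also determine all fair predictors in linear Gaussian models, and all distributions for which partial knowledge costs nothing. In the Gaussian case, knowing that the sensitive attribute is a root is as good as knowing the DAG. Generically it is not: one unoriented edge between descendants removes both of its endpoints.

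## 1 Introduction

Predictors used in lending, hiring and education can inherit discrimination from their training data. Statistical notions of fairness compare predictions across groups, while causal notions ask what a sensitive attribute $A$ does to the prediction. Counterfactual fairness [1] asks this for each individual.

Given the causal DAG, there are two ways to meet the criterion. The first uses only non-descendants of $A$, which may leave few features or none. The second also uses descendants, after removing the effect of $A$ from them [1–4].

Data and domain knowledge usually determine only a class of DAGs, represented by an MPDAG [5]. Zuo et al. [6] carried the first approach over to MPDAGs by identifying ancestral relations. Later work made their method local [7] and allowed latent variables [8]. Other work on partially known graphs uses descendants but targets the weaker notion of interventional fairness [9–11], or audits a given predictor across enumerated graphs [12].

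The second approach is posed as an open direction in [6, Section 7]. Each DAG has its own noise variables, and there may be exponentially many DAGs. This raises the question that we answer: **which predictors are fair in all of the DAGs at once?** We show that an attribute is one of the following:

- a *definite non-descendant*, which can be used as it is;
- a *resolved descendant*, which can be used through one conditional rank;
- an *unresolved descendant*, which generically contributes no feature of its own.

As in [6], we assume that there is no latent confounding and no selection bias. Our contributions are as follows.

- We give a sound and generically complete graphical criterion for counterfactual fairness on an MPDAG under monotone mechanisms (Theorem 4.8). It yields the optimal fair predictor without enumerating DAGs.
- We determine all fair predictors in every faithful linear Gaussian model (Theorem 5.2).
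- We characterize when partial knowledge is as good as the true DAG, in terms of conditional copulas (Theorem 5.4).

Appendix C discusses further related work.

## 2 Background

### 2.1 Structural causal models, causal graphs and ranks

Let $X=(X_j)_{j\in V}$ be the observed attributes, with $X_A=A$. The outcome $Y$ is not among them. The range $\mathcal A$ of $A$ is an interval or a finite set of at least two numbers, and every other attribute ranges over an interval. The law $P$ of $X$ has a strictly positive density $p$ with respect to the product of Lebesgue and counting measures. Identities between measurable functions hold almost everywhere (a.e.).

**Monotone models.** A structural causal model (SCM) on a DAG $\mathcal D$ has equations $X_j=f_j(X_{pa(j,\mathcal D)},E_j)$ with independent noises. It is *monotone* if, for every $j\ne A$, the noise is real and $f_j$ is strictly increasing in it. Additive-noise and location-scale models are examples. In a monotone model, the noise of $j\neq A$ can be replaced by the *rank*

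$$U^{\mathcal D}_j=F(X_j\mid X_{pa(j,\mathcal D)}),$$

where $F$ denotes a conditional distribution function under $P$. The following facts are standard [2, 13].

- **(F1)** $(A,U^{\mathcal D})$ is a system of coordinates for $X$, with the positive density $p(a\mid x_{pa(A,\mathcal D)})$. The counterfactual $A\leftarrow a'$ changes the first coordinate and keeps the others.
- **(F2)** If $B\subseteq V$ is *ancestral*, that is, closed under taking parents, then $X_B$ and the coordinates indexed by $B$ determine each other.
- **(F3)** A function of each of two sets of these coordinates is a function of their intersection. This follows from positivity and Fubini's theorem.

**MPDAGs.** An MPDAG $\mathcal G$ represents the set $[\mathcal G]$ of DAGs in a Markov equivalence class that contain some given arrows. An edge of $\mathcal G$ is undirected exactly when both orientations occur in $[\mathcal G]$. We assume that $P$ is Markov to these DAGs. The *siblings* $sib(A)$ are the nodes joined to $A$ by undirected edges of $\mathcal G$. We write $de(\mathcal D)$ for the descendants of $A$ in $\mathcal D$, including $A$. The set $\mathbf N$ of *definite non-descendants* consists of the nodes that lie in no $de(\mathcal D)$.

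### 2.2 Counterfactual fairness

**Definition 2.1** (Counterfactual fairness [1]). A predictor $\hat Y$ is counterfactually fair if, given $X=x$ with $A=a$, the variables $\hat Y_{A\leftarrow a}$ and $\hat Y_{A\leftarrow a'}$ have the same law, for almost every $x$ and $a'$.

A predictor is a measurable function $f(X)$ with values in a standard Borel space. Fact (F1) gives the following description.

**Lemma 2.2.** *A predictor is fair in the monotone model on $\mathcal D$ if and only if it is a function of $U^{\mathcal D}$.*

Randomized predictors are covered by letting $f(x)$ be the law of the prediction.

## 3 Problem formulation

Every $\mathcal D\in[\mathcal G]$ carries a monotone model that induces $P$. Monotonicity therefore excludes no DAG, and a guarantee must cover all of them.

**Definition 3.1.** A predictor is *fair in $\mathcal G$* if it is fair in the monotone model on every $\mathcal D\in[\mathcal G]$.

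This is the exact form of multi-world fairness [14], with one world for each DAG. We have two tasks:

- find a representation whose functions are exactly the predictors that are fair in $\mathcal G$ (Section 4);
- find the best fair predictor and compare it with what the true DAG would allow (Section 5).

Special distributions, such as Gaussian ones, admit extra cancellations. A purely graphical answer can therefore hold only generically. For generic statements, the attributes other than $A$ range over $[0,1]$, and $\mathcal A$ is $[0,1]$ or a finite subset containing $0$ and $1$. For $0\le r\le\infty$, let $\mathcal P^r$ be the Baire space of positive $C^r$ densities that are Markov to $\mathcal G$, with the $C^r$ topology. A property is *generic* if it holds on a countable intersection of open dense sets. We consider three settings.

- **(S1)** $\mathcal A=[0,1]$, $r$ is arbitrary, and predictors are measurable.
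- **(S2)** $\mathcal A$ is finite, $r=0$, and predictors are measurable. Either $|\mathcal A|\ge3$ or $sib(A)=\emptyset$.
- **(S3)** $|\mathcal A|=2$, $r=0$, and predictors are real-valued and continuous.

Section 6.3 shows why the binary case needs restrictions.

## 4 The maximal fair representation in MPDAGs

### 4.1 Graphical criterion

All proofs are in Appendix B.

**Definition 4.1** (Outward graph). The *outward graph* $\mathcal G^+$ is the MPDAG obtained by adding to $\mathcal G$ the background knowledge $A\to k$ for every $k\in sib(A)$.

These arrows need not be true. Nevertheless, $\mathcal G^+$ contains everything that can happen downstream of $A$.

**Lemma 4.2.** *The class $[\mathcal G^+]$ is nonempty. For each $\mathcal D\in[\mathcal G]$, there is $\mathcal D^+\in[\mathcal G^+]$ in which every node of $de(\mathcal D)\setminus\{A\}$ has the same parents as in $\mathcal D$. In every member of $[\mathcal G^+]$, the descendants of $A$ are exactly $V\setminus\mathbf N$.*

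**Definition 4.3** (Resolved descendant). A node outside $\mathbf N\cup\{A\}\cup sib(A)$ is *resolved* if it has no undirected edge in $\mathcal G^+$. Let $\mathbf R$ be the set of resolved nodes, let $\mathbf K=V\setminus(\mathbf N\cup\mathbf R)$, and put

$$\Phi=\Big(X_{\mathbf N},\ \big(F(X_j\mid X_{pa(j,\mathcal G^+)})\big)_{j\in\mathbf R}\Big).$$

**Proposition 4.4** (Soundness). *For every $P$, every function of $\Phi$ is fair in $\mathcal G$.*

For the converse we compare DAGs that differ in one edge.

**Definition 4.5** (Flip). A *flip* is a pair $\mathcal D,\mathcal D'\in[\mathcal G]$ that differ by reversing a covered edge $i\to j$ of $\mathcal D$. Here *covered* means that $i$ has parent set $S$ and $j$ has parent set $S\cup\{i\}$. The flip is

- *sensitive* if $A\in\{i,j\}$, in which case we order the pair so that $i=A$;
- *downstream* if $A\notin\{i,j\}$ and $S$ meets $de(\mathcal D)$;
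- *idle* otherwise.

Sensitive and downstream flips are *active*. The ranks of the nodes outside $\{A,i,j\}$ are the same in both DAGs. We call them the *shared ranks* $w$, and write $s(a,w)$ for the value of $X_S$.

**Lemma 4.6** (Reduction to flips). *For every $P$, a predictor that is fair in $\mathcal G$, and is a function of the shared ranks at every active flip, is a function of $\Phi$.*

**Lemma 4.7.** *In each of (S1)–(S3), generically, a predictor that is fair in both DAGs of an active flip is a function of the shared ranks.*

Lemma 4.7 is the main technical step. Change $A$ according to $\mathcal D$, and then change it back according to $\mathcal D'$. The individual generally does not return to the starting point, yet a fair prediction stays the same. We show that, generically, such round trips preserve nothing beyond $w$. Combining the last three statements gives our main result.

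**Theorem 4.8.** *Let $\mathcal G$ be any MPDAG. In each of (S1)–(S3), for generic $p\in\mathcal P^r$, a predictor is fair in $\mathcal G$ if and only if it is a function of $\Phi$.*

The generic set does not depend on the predictor, which may be chosen with full knowledge of $p$.

### 4.2 Algorithm

**Algorithm 1: Constructing the maximal fair representation**

*Input:* an MPDAG $\mathcal G$, the sensitive attribute $A$, and $P$.

1. Orient all undirected edges at $A$ away from $A$, and apply Meek's rules to obtain $\mathcal G^+$.
2. Let $\mathbf N$ be the non-descendants of $A$ in any one DAG of $[\mathcal G^+]$.
3. Let $\mathbf R$ be the nodes outside $\mathbf N\cup\{A\}\cup sib(A)$ that have no undirected edge in $\mathcal G^+$.
4. Return $X_{\mathbf N}$ and $F(X_j\mid X_{pa(j,\mathcal G^+)})$ for $j\in\mathbf R$.

The graph operations take polynomial time, and only $|\mathbf R|$ conditional distributions are needed. Suppose that an estimate $\hat\Phi$ is uniformly within $\delta$ of $\Phi$ and that $g$ is $\ell$-Lipschitz. By Proposition 4.4, a counterfactual in any DAG of the class changes $g(\hat\Phi)$ by at most $2\ell\delta$.

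## 5 Optimal fair prediction in MPDAGs

### 5.1 General case

For $f\in L^2(P)$, define its *unfairness* as $\max_{\mathcal D\in[\mathcal G]}\|f-\mathbb E[f\mid U^{\mathcal D}]\|_2$.

**Corollary 5.1.** *In (S1) and (S2), for generic $p$ and every square-integrable $Y$, the predictor $\mathbb E[Y\mid\Phi]$ has the least mean squared error among those that are fair in $\mathcal G$. The least error attainable with unfairness at most $\epsilon$ tends to this value as $\epsilon\to0$.*

Linear Gaussian models allow more, and a single regression finds all of it.

**Theorem 5.2.** *Let $P$ be Gaussian and faithful to $\mathcal G$, and put $Q=\{A\}\cup sib(A)\cup pa(A,\mathcal G)$. A measurable predictor is fair in $\mathcal G$ if and only if it is a function of*

$$X_{pa(A,\mathcal G)}\quad\text{and}\quad X_{V\setminus Q}-\mathbb E[X_{V\setminus Q}\mid X_Q].$$

Without assumptions on the mechanisms, the method `Fair` of [6] cannot be improved. The next statement is a continuous counterpart of a result of Fawkes and Evans [15].

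**Proposition 5.3.** *For every $P$, a deterministic predictor is fair in all SCMs that induce $P$ on DAGs of $[\mathcal G]$ if and only if it is a function of $X_{\mathbf N}$.*

The three answers compare as follows.

| Mechanisms | Nodes that contribute no fair feature |
|---|---|
| Arbitrary | $A$ and every node that may descend from it |
| Monotone, generic $P$ | $A$, its siblings, and descendants with an undirected edge in $\mathcal G^+$ |
| Linear Gaussian | $A$ and its siblings |

### 5.2 Under the root node assumption

Zuo et al. [6] showed that if $A$ is known to be a root, then selecting non-descendants works as well as it does with the true DAG. We now determine when the whole set of fair predictors has this property. The theorem applies whether or not $A$ is a root.

**Theorem 5.4.** *For every $P$, the following are equivalent.*

1. *For some $\mathcal D^*\in[\mathcal G]$, every predictor that is fair in $\mathcal D^*$ is fair in $\mathcal G$.*
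2. *All DAGs in $[\mathcal G]$ have the same fair predictors.*
3. *At every sensitive flip, $A\perp X_j\mid X_S$. At every downstream flip, the copula of $(X_i,X_j)$ given $X_S=s(a,w)$ does not depend on $a$.*

*Generically, in (S1)–(S3), these statements hold if and only if $\mathbf K=\{A\}$.*

Under the root assumption there are no sensitive flips. In linear models with Gaussian noise the conditional copulas are constant, so the root assumption suffices. For a generic distribution, one must also know the direction of every edge at a descendant of $A$.

## 6 Examples

### 6.1 Fair features without any known arrow

Let $\mathcal G$ have the undirected edges

$$A-1,\quad 1-2,\quad 2-3,\quad 2-4,\quad 3-4,\quad 3-5,\quad 4-5.$$

There are no definite non-descendants, so `Fair` returns a constant. In $\mathcal G^+$, every edge except $3-4$ points from left to right. Hence

$$\Phi=\big(F(X_2\mid X_1),\ F(X_5\mid X_3,X_4)\big).$$

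When $1\to2$, the first feature is a noise variable. When $2\to1$, it is fair because neither node descends from $A$. In the Gaussian case, Theorem 5.2 gives four features.

### 6.2 One unknown arrow can cost everything

Let $\mathcal G$ be the triangle $A\to1$, $A\to2$, $1-2$, with $A$ uniform on $[-\frac12,\frac12]$. Given $A=a$, let $y=F(X_1\mid a)$ and $z=F(X_2\mid a)$ have density $1+a(1-2y)(1-2z)$. Let $Y=y+z$.

**Proposition 6.1.** *In either DAG, some fair predictor explains at least $179/180$ of the variance of $Y$. Only constants are fair in both.*

### 6.3 A binary sensitive attribute

In both graphs below, $\Phi$ is empty.

**Proposition 6.2.** *Let $A$ be binary.*

1. *For the graph $A-1$, every $p\in\mathcal P^0$ admits a nonconstant measurable fair predictor.*
2. *For the triangle of Section 6.2, so does every $p$ in a nonempty open subset of $\mathcal P^\infty$.*

Thus continuity cannot be dropped from (S3), and $r=0$ cannot be replaced by $r=\infty$ in (S2).

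## 7 Conclusion and discussion

We have identified the largest representation that is counterfactually fair throughout an MPDAG. It is read from one auxiliary graph, is sound for every distribution, and is complete for generic ones. It also shows which domain knowledge is useful. In Gaussian models only the parents of $A$ matter, while generically the orientations among its descendants matter too.

The results concern the population distribution and take the MPDAG as correct. Monotonicity cannot be tested, but Proposition 5.3 shows that some structural assumption is necessary for using descendants. If $Y$ causes some attributes, it should be included in $V$. Theorem 4.8 then still applies, but the features involving $Y$ are unavailable at prediction time. We leave open $C^\infty$ genericity for $3\le|\mathcal A|<\infty$, and the classification of discontinuous predictors when a binary $A$ has siblings.

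## A Preliminaries

We use three existing results.

**Theorem A.1** [16]. *Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures.*

**Theorem A.2** [17]. *Two Markov equivalent DAGs are joined by a sequence of covered edge reversals that passes through equivalent DAGs and reverses only edges on which the two differ.*

In particular, the class of any MPDAG is connected by flips. The third result is needed only for Proposition 6.2.

**Theorem A.3** [18]. *Consider a smooth map $(\rho,\vartheta)\mapsto(\rho,\vartheta+\alpha(\rho))$ of an annulus, with $\alpha'\neq0$. Every sufficiently small $C^\infty$ perturbation under which each closed curve around the annulus meets its image has an invariant simple closed curve around the annulus.*

## B Detailed proofs

### B.1 Proof of Lemma 4.2

**Lemma B.1** (Splicing). *Let $\mathcal D,\mathcal D_1\in[\mathcal G]$, and let $B$ be ancestral in $\mathcal D$. Orienting the edges within $B$ as in $\mathcal D_1$, and all others as in $\mathcal D$, gives a member of $[\mathcal G]$.*

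*Proof.* No edge enters $B$, so the graph is acyclic. Nodes outside $B$ keep their parents. A v-structure with its collider in $B$ lies within $B$, where $\mathcal D$ and $\mathcal D_1$ have the same v-structures. The arrows of $\mathcal G$ are kept. Apply Theorem A.1. ∎

**Lemma B.2.** *If a flip is not sensitive, then $de(\mathcal D)=de(\mathcal D')$. This set contains both $i$ and $j$ if the flip is downstream, and neither if it is idle.*

*Proof.* The ancestors of $S$ are unaffected by the flip. In either DAG, $i$ and $j$ descend from $A$ exactly when some node of $S$ does. All other nodes keep their parents, so the claim follows along a topological order. ∎

*Proof of Lemma 4.2.* For $\mathcal D\in[\mathcal G]$, the set $B(\mathcal D)=(V\setminus de(\mathcal D))\cup\{A\}$ is ancestral.

Choose $\mathcal D$ in which $A$ has the most children. If a sibling $k$ is a parent of $A$, splice along $B(\mathcal D)$ with a DAG containing $A\to k$. Then $A$ keeps its children and gains $k$, a contradiction. So $[\mathcal G^+]\ne\emptyset$.

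For any $\mathcal D$, splice along $B(\mathcal D)$ with a member of $[\mathcal G^+]$, and call the result $\mathcal D^+$. Siblings in $B(\mathcal D)$ become children of $A$, and the other siblings already were. Thus $\mathcal D^+\in[\mathcal G^+]$, and nodes outside $B(\mathcal D)$ keep their parents. In particular, $de(\mathcal D)\subseteq de(\mathcal D^+)$.

No flip within $[\mathcal G^+]$ is sensitive. By Lemma B.2 and Theorem A.2, all its members have the same descendant set, which must be $V\setminus\mathbf N$. ∎

### B.2 Proof of Proposition 4.4

Fix $\mathcal D\in[\mathcal G]$. By (F2), functions of its non-descendants are fair, and this covers $X_{\mathbf N}$. Let $j\in\mathbf R$. If $j\in de(\mathcal D)$, then

$$pa(j,\mathcal D)=pa(j,\mathcal D^+)=pa(j,\mathcal G^+),$$

so the feature of $j$ is $U_j^{\mathcal D}$.

If $j\notin de(\mathcal D)$, we claim that no $k\in pa(j,\mathcal G^+)$ lies in $de(\mathcal D)$. Otherwise $j\to k$ in $\mathcal D$. For $k\ne A$, this arrow persists in $\mathcal D^+$, contradicting $k\to j$ in $\mathcal G^+$. For $k=A$, both orientations occur in $[\mathcal G]$, contradicting $j\notin sib(A)$. So the feature of $j$ is a function of non-descendants. ∎

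### B.3 Proof of Lemma 4.6

Let $f$ be the predictor. For $\mathcal D\in[\mathcal G^+]$, let $T(\mathcal D)$ be the set of $k\notin\mathbf N\cup\{A\}$ such that $f$ is a function of the $\mathcal D$-ranks other than $U_k^{\mathcal D}$. By (F2) and (F3), $f$ is a function of

$$X_{\mathbf N}\quad\text{and}\quad\big(U_l^{\mathcal D}:\ l\notin\mathbf N\cup\{A\}\cup T(\mathcal D)\big).\tag{1}$$

Consider a flip within $[\mathcal G^+]$. If it is downstream, then $i,j\in T(\mathcal D)$ by hypothesis. If it is idle, then $i,j\in\mathbf N$. In both cases the ranks in (1) are unchanged by the flip, so $T(\mathcal D)\subseteq T(\mathcal D')$. By symmetry and Theorem A.2, $T(\mathcal D)$ is the same set $T$ throughout $[\mathcal G^+]$.

Each undirected edge of $\mathcal G^+$ is reversed by some flip within $[\mathcal G^+]$. If it has an endpoint $k\notin\mathbf N$, that flip is downstream, so $k\in T$.

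Now let $k\in sib(A)$. By Theorem A.2, some flip in $[\mathcal G]$ reverses $A\to k$ in a DAG $\mathcal D$. By hypothesis, $f$ is a function of the $\mathcal D$-ranks other than $U_k^{\mathcal D}$. The ranks outside $B=B(\mathcal D)$ are also $\mathcal D^+$-ranks. Those inside $B$ are functions of $X_B$. Since $B$ is ancestral in $\mathcal D^+$ and $k\notin B$, fact (F2) shows that $f$ is a function of the $\mathcal D^+$-coordinates other than $U_k^{\mathcal D^+}$. By fairness, it is also a function of those other than $A$. So $k\in T$ by (F3).

Thus $\mathbf K\setminus\{A\}\subseteq T$, and all variables in (1) are components of $\Phi$. ∎

### B.4 Proof of Lemma 4.7

There are finitely many flips, so we fix one active flip.

#### B.4.1 Technical lemmas

The density $p$ is the product of its conditional densities in $\mathcal D$, which we call *kernels*. Each kernel can be changed freely without losing the Markov property. At a downstream flip, so can the joint kernel $p(x_i,x_j\mid x_S)$.

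Densities with polynomial kernels are dense in $\mathcal P^r$: approximate each kernel by a polynomial, and restore its total mass by adding a polynomial in the parents. Put $b(t)=t(1-t)$. The exceptional sets to which we apply Fubini's theorem below are projections of $\sigma$-compact sets, hence measurable.

Let $v$ and $v'$ be the ranks of $\{i,j\}\setminus\{A\}$ in $\mathcal D$ and $\mathcal D'$. For fixed $(a,w)$ they are related by a homeomorphism. This homeomorphism and its inverse depend continuously on $(p,a,w)$. By (F1), given $w$, the variable $v$ is uniform and independent of $A$.

Let $\mathcal I_w$ be the space of $g\in L^2(dv)$ such that $g(v)$ equals a function of $v'$ for a.e. $(a,v)$. Call $w$ *ergodic* if $\mathcal I_w$ consists of the constants. A predictor that is fair in both DAGs, after a Borel embedding of its range into $[0,1]$, has the form $g(w,v)$ with $g(w,\cdot)\in\mathcal I_w$ for a.e. $w$. So the conclusion of Lemma 4.7 holds whenever a.e. $w$ is ergodic.

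Let $\Pi_w$ be the orthogonal projection onto $\mathcal I_w$. For a continuous function $h(v)$, put

$$d_h(p,w)=\Big\|\Pi_wh-\int h\Big\|_2^2 .$$

**Lemma B.3.** *Let $\chi(p,w)\ge0$ be bounded and continuous. Suppose that $\{p:\int\chi\,d_h\,dw<\delta\}$ is dense in $\mathcal P^r$ for every $h$ and $\delta>0$. Then, generically, a.e. $w$ with $\chi(p,w)>0$ is ergodic.*

*Proof.* For fixed $w$, let $Mg=\mathbb E[\mathbb E[g(v)\mid v',w]\mid v,w]$. This is a positive semidefinite self-adjoint contraction of $L^2(dv)$ with fixed space $\mathcal I_w$. By the spectral theorem,

$$d_h(p,w)=\inf_k\,\langle h,M^kh\rangle-\Big(\int h\Big)^2 .$$

By (F1), each conditional expectation is an integral over $a$ against a continuous density. So $\langle h,M^kh\rangle$ is continuous in $(p,w)$, and $d_h$ is bounded and upper semicontinuous. By Fatou's lemma, the sets in the statement are open. Intersect them over $\delta=1,\frac12,\frac13,\dots$ and a countable dense family of $h$. ∎

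With $\chi=1$, this shows that "a.e. $w$ is ergodic" is generic as soon as it is dense.

**Lemma B.4.** *Let $\gamma(t,\theta)$ be $C^1$ on a product of two open intervals, with $\gamma(t,\cdot)$ nonconstant for every $t$. If measurable $f,g$ satisfy $f(t)=g(\gamma(t,\theta))$ a.e., then $f$ is a.e. constant.*

*Proof.* Given $t_0$, choose $\theta_0$ with $\partial_\theta\gamma(t_0,\theta_0)\neq0$. Near this point $(t,\gamma)$ are coordinates, so $f(t)=g(\gamma)$ a.e. on a rectangle. Thus $f$ is a.e. constant near $t_0$. Connectedness finishes the proof. ∎

**Lemma B.5.** *At a downstream flip, the property "$s(0,w)\ne s(1,w)$ for a.e. $w$" is generic. The densities with polynomial kernels that have it are dense in $\mathcal P^r$.*

*Proof.* Start with polynomial kernels and follow a directed path from $A$ to $S$. We arrange, node by node, that the values under $a=0$ and $a=1$ differ for a.e. $w$. This is true at $A$.

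For the next node $k$, choose an interior $w^*$ at which its two parent vectors $\xi_0,\xi_1$ differ. If the two values of $X_k$ agree at $w^*$, add $\eta\,\ell(\xi)b(t)$ to its conditional distribution function $F(t\mid\xi)$. Here $\ell$ is affine, $\ell(\xi_0)=0$, $\ell(\xi_1)=1$, and $\eta\ne0$ is small. The values now differ at $w^*$. They are analytic in $w$, so they differ a.e. Earlier nodes are unaffected.

This proves density. Genericity follows because the measure of $\{w:s(0,w)=s(1,w)\}$ is upper semicontinuous in $p$. ∎

#### B.4.2 Sensitive flips

Here $s$ depends only on $w$. Write $t=x_j$ and $F_a(t)=F(t\mid a,s)$. A function $g$ lies in $\mathcal I_w$ exactly when, for some $\bar g$,

$$g(F_a(t))=\bar g(t)\quad\text{for a.e. }(a,t).\tag{2}$$

**Case 1: $\mathcal A=[0,1]$.** Start with polynomial kernels and add $b(t)(\eta_1a+\eta_2a^2)$ to $F_a(t)$. For fixed $w$, the equations $F_0(t)=F_{1/2}(t)=F_1(t)$ determine $\eta\in\mathbb R^2$ as a smooth function of $t\in(0,1)$. They are therefore solvable only for a null set of $\eta$. By Fubini's theorem, for a.e. small $\eta$ and a.e. $w$, the function $a\mapsto F_a(t)$ is nonconstant for every $t\in(0,1)$. Lemma B.4 shows that such $w$ are ergodic, and Lemma B.3 applies.

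**Case 2: $3\le|\mathcal A|<\infty$.** Fix distinct values $a_0,a_1,a_2$. Approximate the kernel of $j$ uniformly by one that is smooth in $t$ and constant in $t$ near $0$. Choose a smooth $\beta$ that is positive on $(0,1)$, equals $t$ near $0$, and vanishes at $1$. Add $\eta_k\beta$ to $F_{a_k}$ for $k=1,2$. Near $0$ we then have $F_{a_k}(t)=\lambda_kt$. For fixed $w$ and all small $\eta$ outside countably many curves:

- $\log(\lambda_1/\lambda_0)$ and $\log(\lambda_2/\lambda_0)$ are rationally independent;
- there is no $t\in(0,1)$ at which all three $F_{a_k}$ agree.

So a.e. small $\eta$ has both properties for a.e. $w$.

By (2), $\bar g$ is invariant under the diffeomorphisms $\tau_k=F_{a_0}^{-1}\circ F_{a_k}$. On a half-line, $u\mapsto\bar g(e^{-u})$ has two incommensurable periods, so it is a.e. constant there. Let $(0,t^*)$ be the largest initial interval on which $\bar g$ is a.e. constant. If $t^*<1$, some $\tau_k^{\pm1}$ moves $t^*$ to the right and enlarges the interval. Hence $t^*=1$, so $w$ is ergodic. Apply Lemma B.3.

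**Case 3: $\mathcal A=\{0,1\}$ and the predictor $f$ is continuous.** For fixed $w$, the condition that $F_0-F_1$ has only simple zeros on $[0,1]$ is open in $\mathcal P^0$. It is also dense. Indeed, start with polynomials and add $\eta b$ to $F_1$, where $\eta$ is neither a critical value nor an endpoint value of the polynomial $(F_0-F_1)/b$. So, generically, the condition holds on a countable dense set of $w$.

Write $f$ in the coordinates $(a,w,t)$, and let $\tau=F_1^{-1}\circ F_0$. Fairness in both DAGs and continuity give, everywhere,

$$f(0,w,t)=f(1,w,t)=f(1,w,\tau(t)).$$

For $w$ in the dense set, every orbit of the increasing map $\tau$ converges to one of finitely many fixed points. So $f(1,w,\cdot)$ takes finitely many values and is constant. By continuity, $f$ depends on $w$ alone.

#### B.4.3 Downstream flips with continuous $A$

Put $y=F(x_i\mid s)$ and $z=F(x_j\mid s)$. Let $C_s(y,z)$ be the conditional copula, with density $c_s$. Then

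$$v=(y,\partial_yC_s),\qquad v'=(\partial_zC_s,z).\tag{3}$$

Here and in B.4.4, we perturb the copula and leave the conditional marginals and all other kernels unchanged. This does not change $s(a,w)$.

Suppose that $p$ is smooth and fix $w$. Write $C=C_{s(a,w)}$ and $c=c_{s(a,w)}$, and let $\dot C$ be the derivative in $a$ at fixed $(y,z)$. By (3), the vector fields

$$Z=\partial_a-\frac{\partial_y\dot C}{c}\,\partial_z,\qquad Z'=\partial_a-\frac{\partial_z\dot C}{c}\,\partial_y$$

annihilate $v$ and $v'$, respectively. So every $g\in\mathcal I_w$ is annihilated, as a distribution, by

$$W=Z-Z'=\frac1c\big(\partial_z\dot C\,\partial_y-\partial_y\dot C\,\partial_z\big).\tag{4}$$

In the coordinates $(a,v)$, this is a smooth family of vector fields $W_a$ on the open square, and $W_ag=0$ for every $a\in(0,1)$. If the vectors $W_a(v)$ span $\mathbb R^2$ at every $v$, then $\nabla g=0$ and $w$ is ergodic.

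Start with polynomial kernels as in Lemma B.5, and add to $C_s$ the term

$$b(y)b(z)\big(q_0(s)+q_1(s)y+q_2(s)z\big),$$

where $q$ lies in a small ball of the space $\mathcal Q$ of triples of polynomials of degree at most $7$.

For a.e. $w$, the curve $a\mapsto s(a,w)$ is nonconstant. Fix such a $w$. Choose $a_1,\dots,a_4\in(0,1)$ at which the curve has nonzero velocity and distinct values $s_1,\dots,s_4$. Let $\mathcal Q_w$ be the subspace of triples vanishing at these four points.

Along a coset of $\mathcal Q_w$, the four copulas $C_{s_k}$ are fixed, and so are the coordinate changes (3) at $a_k$. Hence, for each interior $v$, the map

$$q\mapsto\big(W_{a_1}(v),\dots,W_{a_4}(v)\big)\in\mathbb R^{2\times4}$$

is affine along the coset. Its linear part is onto. To see this, use the polynomials $\ell(s-s_k)\prod_{l\ne k}|s-s_l|^2$ with $\ell$ linear. They change $\dot C$ at $a_k$ by $b(y)b(z)$ times an arbitrary affine function of $(y,z)$, and leave it unchanged at the other three points. Such a change has an arbitrary gradient at any given interior point.

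The matrices of rank at most one form two submanifolds of $\mathbb R^{2\times4}$, each of codimension at least $3$. Their preimages in the variables $(q,v)$ have dimension at most $\dim\mathcal Q_w+2-3$, so they project to a null subset of the coset. Apply Fubini's theorem over the cosets and then over $w$. For a.e. small $q$, a.e. $w$ is ergodic. Lemma B.3 now applies for every $r$.

#### B.4.4 Downstream flips with finite $\mathcal A$

We use a rapidly oscillating perturbation, under which repeated round trips behave like an ergodic Markov chain.

Let $\chi_0,\chi_1$ be continuous $[0,1]$-valued functions of $s$ with disjoint supports, and put

$$\chi(p,w)=\chi_0(s(0,w))\,\chi_1(s(1,w)).$$

There is a countable family of such pairs for which the sets $\{\chi>0\}$ cover $\{s(0,w)\ne s(1,w)\}$. By Lemma B.5, it suffices to verify the hypothesis of Lemma B.3 for each pair. For fixed $w$ with $\chi>0$, write $C_0,C_1$ for the copulas at $s(0,w),s(1,w)$. A perturbation proportional to $\chi_1(s)$ changes $C_1$ and leaves $C_0$ unchanged.

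**Step 1: a preliminary perturbation.** Start with polynomial kernels and add $\chi_1(s)b(y)b(z)(\eta_1+\eta_2z)$ to $C_s$. For fixed $w$, the identity $C_0(y,\cdot)=C_1(y,\cdot)$, evaluated at $z=\frac13,\frac23$, confines $\eta$ to a curve. So we can choose $\eta$ arbitrarily small such that, for a.e. $w$ with $\chi>0$, this identity fails for every $y\in(0,1)$. Call the resulting density $p$, and fix such a $w$.

Define an analytic function $m(y,z)$ on the closed square by

$$\partial_zC_0(m,z)=\partial_zC_1(y,z).$$

If $m(y,\cdot)$ were a constant $y^*$, integration would give $C_0(y^*,\cdot)=C_1(y,\cdot)$, and $z=1$ would give $y^*=y$. Thus $m(y,\cdot)$ is nonconstant for every $y\in(0,1)$, and $\partial_zm\ne0$ a.e.

**Step 2: the oscillation.** Fix a small $\epsilon>0$. For each integer $L\ge1$, obtain $p_L$ by adding to $C_s$ the term

$$\epsilon\,\chi_1(s)\,b(z)\,\frac{\sin 2\pi Ly}{2\pi L}.$$

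This term vanishes on the boundary of the square and changes the copula density by at most $\epsilon$. Hence $p_L\in\mathcal P^0$, and $\|p_L-p\|_\infty=O(\epsilon)$ uniformly in $L$. By dominated convergence, it remains to prove that $d_h(p_L,w)\to0$.

Put $\kappa=\epsilon\chi_1(s(1,w))>0$. With $C_0,C_1$ still denoting the copulas of $p$, define $\gamma(y,z,\theta)$ and $m_L(y,z)$ by

$$\partial_yC_1(y,\gamma)+\kappa\,b(\gamma)\cos2\pi\theta=\partial_yC_0(y,z),$$

$$\partial_zC_0(m_L,z)=\partial_zC_1(y,z)+\kappa\,b'(z)\frac{\sin2\pi Ly}{2\pi L}.$$

The function $\gamma$ is smooth and is a diffeomorphism in $z$. Moreover, $\partial_\theta\gamma\neq0$ whenever $0<z<1$ and $\sin2\pi\theta\ne0$. Uniformly on the square,

$$m_L=m+O(1/L),\qquad\partial_zm_L=\partial_zm+O(1/L),\qquad\partial_ym_L=O(1).\tag{5}$$

Let $\varphi_L$ be the round trip from $A=0$ to $A=1$ in $\mathcal D$ and back in $\mathcal D'$. By (3), its iterates satisfy

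$$z_{n+1}=\gamma(y_n,z_n,\theta_n),\qquad y_{n+1}=m_L(y_n,z_{n+1}),\qquad\theta_n=Ly_n\bmod1.\tag{6}$$

At $A=0$, identify $v$ with $(y,z)$. This identification does not depend on $L$, and it carries $dv$ to the law $\mu$ with distribution function $C_0$. The map $\varphi_L$ preserves $\mu$ and every element of $\mathcal I_w$. Therefore $\Pi_w(h\circ\varphi_L^n)=\Pi_wh$, and for every $k$,

$$d_h(p_L,w)\le\Big\|\frac1k\sum_{n<k}h\circ\varphi_L^n-\int h\,d\mu\Big\|^2_{L^2(\mu)}.\tag{7}$$

**Step 3: the phases become independent.** Let $(y_0,z_0)$ be uniform. We claim that, as $L\to\infty$,

$$\omega_n=(y_0,z_0,\theta_0,\dots,\theta_{n-1})$$

converges in law to the uniform distribution on $[0,1]^2\times(\mathbb R/\mathbb Z)^n$. This is trivial for $n=0$. Assume it for $n$.

Run the first two equations of (6) with $m$ in place of $m_L$, treating the phases as free variables. This defines smooth functions $(\bar y_l,\bar z_l)$ of $\omega_n$ for $l\le n$. By (5),

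$$(y_l,z_l)=(\bar y_l,\bar z_l)(\omega_n)+O(1/L).\tag{8}$$

Let a prime denote $d/dy_0$ along the true orbit. From (5) and (6),

$$z'_{l+1}=\big(L\,\partial_\theta\gamma+O(1)\big)y'_l+O(1)\,z'_l,\qquad y'_{l+1}=O(1)\,y'_l+\big(\partial_zm+O(1/L)\big)z'_{l+1}.$$

By induction on $l$, we get $y'_l,z'_l=O(L^l)$ and

$$y'_n=L^n\big(J_n(\omega_n)+O(1/L)\big),\qquad J_n=\prod_{l<n}\partial_\theta\gamma(\bar y_l,\bar z_l,\theta_l)\,\partial_zm(\bar y_l,\bar z_{l+1}).$$

For fixed phases, the maps from $(y_0,z_0)$ to $(\bar y_l,\bar z_l)$ and to $(\bar y_l,\bar z_{l+1})$ are diffeomorphisms of the square. So $J_n\ne0$ a.e.

Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For a smooth function $\Psi$ and an integer $q\ne0$,

$$\big(\Psi(\omega_n)\,e(q\theta_n)\big)'=2\pi\sqrt{-1}\,q\,L^{n+1}\,(J_n\Psi)(\omega_n)\,e(q\theta_n)+O(L^n).$$

The left side integrates over $y_0$ to a bounded quantity. Hence $\mathbb E[(J_n\Psi)(\omega_n)e(q\theta_n)]=O(1/L)$. For any continuous $\Psi_0$, the induction hypothesis now gives

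$$\limsup_{L\to\infty}\big|\mathbb E[\Psi_0(\omega_n)e(q\theta_n)]\big|\le\|\Psi_0-J_n\Psi\|_{L^1}.$$

Since $J_n\neq0$ a.e., the functions $J_n\Psi$ are dense in $L^1$, so the limit is zero. The case $q=0$ is the induction hypothesis. The Stone–Weierstrass theorem gives the claim for $n+1$.

**Step 4: the limiting chain is ergodic.** Start $(\bar y_n,\bar z_n)$ from $\mu$, with independent uniform phases. This is a Markov chain. The density of $\mu$ is continuous, so Step 3 and (8) show that finite orbits of $\varphi_L$ started from $\mu$ converge in law to this chain. In particular, $\mu$ is stationary, and (7) gives

$$\limsup_{L\to\infty}d_h(p_L,w)\le\mathbb E\Big|\frac1k\sum_{n<k}h(\bar y_n,\bar z_n)-\int h\,d\mu\Big|^2.\tag{9}$$

A stationary Markov chain is ergodic if every indicator that is almost surely unchanged by one step is constant. Let $f$ be such an indicator, and put $f_1(y,z)=f(m(y,z),z)$. Then

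$$f(y,z)=f_1(y,\gamma(y,z,\theta))\quad\text{a.e.}$$

For a.e. fixed $y$, Lemma B.4 shows that $f(y,z)=\bar f(y)$. Since $\gamma$ is a diffeomorphism in $z$, also $f_1(y,z)=\bar f(y)$. Hence $\bar f(y)=\bar f(m(y,z))$ a.e. By Step 1 and Lemma B.4, $\bar f$ is constant.

The chain is therefore ergodic, and the right side of (9) tends to zero as $k\to\infty$. This completes the proof of Lemma 4.7, and of Theorem 4.8. ∎

### B.5 Proof of Corollary 5.1

The first assertion follows from Theorem 4.8. For the second, take near-minimizers along a sequence $\epsilon\to0$. They are bounded in $L^2$, so a subsequence converges weakly. Each map $f\mapsto f-\mathbb E[f\mid U^{\mathcal D}]$ is weakly continuous, so the limit is fair in $\mathcal G$. Mean squared error is weakly lower semicontinuous, so the limiting error is at least that of $\mathbb E[Y\mid\Phi]$. The reverse inequality holds because this predictor is feasible for every $\epsilon$. ∎

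### B.6 Proof of Theorem 5.2

Center $X$. For $T\subseteq V$, let $H_T\subseteq L^2$ be the span of $X_T$, and abbreviate $H_{pa}=H_{pa(A,\mathcal G)}$. In each $\mathcal D$, the ranks are increasing functions of the regression residuals. The residuals of the nodes other than $A$ span the orthogonal complement in $H_V$ of

$$\varepsilon^{\mathcal D}=A-\mathbb E[A\mid X_{pa(A,\mathcal D)}].$$

In orthonormal coordinates, fairness in $\mathcal D$ thus means a.e. invariance under every translation along $\varepsilon^{\mathcal D}$. The translations that preserve a function form a group. So a predictor is fair in $\mathcal G$ exactly when it is a function of $\Lambda^\perp$, where $\Lambda=\operatorname{span}\{\varepsilon^{\mathcal D}:\mathcal D\in[\mathcal G]\}$.

Clearly $\Lambda\subseteq H_Q$ and $\Lambda\perp H_{pa}$. We claim that $\Lambda+H_{pa}$ contains $X_{pa(A,\mathcal D)}$ for every $\mathcal D$. This holds on $[\mathcal G^+]$, where the parents of $A$ are $pa(A,\mathcal G)$. Suppose that a flip enlarges the parent set from $S$ to $S\cup\{j\}$. Then

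$$\varepsilon^{\mathcal D}-\varepsilon^{\mathcal D'}\in\beta X_j+H_S,$$

where $\beta\ne0$ by faithfulness, because $A$ and $j$ are adjacent. Thus $X_j\in\Lambda+H_S$, and the claim follows from Theorem A.2.

Every sibling is a parent in some DAG, and $A\in\Lambda+H_{pa}$. Hence $\Lambda\oplus H_{pa}=H_Q$, so $\Lambda^\perp=H_{pa}\oplus H_Q^\perp$. ∎

### B.7 Proof of Proposition 5.3

Sufficiency is [1, Lemma 1]. For necessity, fix $\mathcal D$ and generate $A$ from its kernel. For $j\ne A$, set

$$X_j=F^{-1}\big((E_j+\langle\Xi_j,X_{pa(j,\mathcal D)}\rangle)\bmod1\ \big|\ X_{pa(j,\mathcal D)}\big),$$

with independent uniform $E_j$ and standard Gaussian vectors $\Xi_j$. Given the $\Xi_j$, the law of $X$ is $P$. So the model induces $P$, and the $\Xi_j$ are independent of $X$.

Condition on $X=x$ and set $A\leftarrow a'\ne a$. In topological order, each proper descendant has a parent whose value has almost surely changed. Its new value therefore has a positive density given the earlier ones. So the counterfactual vector of proper descendants has a positive joint density. A fair predictor must take the value $f(x)$ at almost all such vectors, and hence depends only on the non-descendants in $\mathcal D$. By positivity of $p$, we may intersect these sets over $\mathcal D$. ∎

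### B.8 Proof of Theorem 5.4

Statement 2 implies statement 1. Under statement 1, for each $\mathcal D$ we have $U^{\mathcal D^*}=\zeta(U^{\mathcal D})$ for some $\zeta$. For a.e. fixed $a$, the map $\zeta$ agrees a.e. with the change of coordinates between the two systems of ranks at $A=a$. So it is invertible, which gives statement 2.

By Theorem A.2, statement 2 holds exactly when no flip changes the fair predictors. By (F2) and Lemma B.2, an idle flip never does.

At a sensitive flip, $X_j$ is fair in $\mathcal D'$. It is fair in $\mathcal D$ only if $F^{-1}(v\mid a,s)$ does not depend on $a$, which means $A\perp X_j\mid X_S$. Conversely, this independence gives $v=v'$.

At a downstream flip, $z$ is fair in $\mathcal D'$. By (3), it solves $\partial_yC_{s(a,w)}(v_1,z)=v_2$. It is therefore fair in $\mathcal D$ only if the copula does not depend on $a$. Conversely, if the copula depends only on $w$, the fair predictors in both DAGs are the functions of $(w,y,z)$.

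Finally, if $\mathbf K=\{A\}$, there is no active flip. Otherwise there is one, as shown in B.3. At that flip, $U_j^{\mathcal D}$ is continuous, is fair in $\mathcal D$, and is not a function of $w$. By Lemma 4.7, it is generically unfair in $\mathcal D'$. ∎

### B.9 Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* The copula is $yz+a\,b(y)b(z)$. When $1\to2$, the fair predictor $v_1+v_2=Y+A\,b'(y)b(z)$ has mean squared error $\frac1{12}\cdot\frac13\cdot\frac1{30}=\frac1{1080}$, while $\operatorname{Var}Y=\frac16$. The other DAG is symmetric.

Let $g(v)$ be bounded and fair in both DAGs. Let $H_a(v)$ be $\dot C=b(y)b(z)$ expressed in the coordinates $v$. Since $dv=c\,dy\,dz$, the field $W_a$ in (4) is the Hamiltonian field of $H_a$. Differentiating at $a=0$ shows that $g$ is annihilated by the Hamiltonian fields of

$$H_0=b(v_1)b(v_2)\quad\text{and}\quad H_0\,b'(v_1)b'(v_2).$$

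The Jacobian determinant of these two functions is $2H_0\,(b(v_1)-b(v_2))$. In the open square it vanishes only on the diagonals. So $g$ is constant on each of the four remaining triangles. The flow of $H_0$ circles the center and crosses the diagonals, so the four constants agree. ∎

*Proof of Proposition 6.2.* For part 1, let $\tau=F_1^{-1}\circ F_0$. Every $\tau$-invariant function of $X_1$ is fair in both DAGs. If $\tau$ is the identity, take $X_1$ itself. Otherwise, choose $t$ with $\tau(t)\ne t$, let $I$ be half of the interval between them, and take the indicator of $\bigcup_{n\in\mathbb Z}\tau^n(I)$.

For part 2, let $\varphi(y,z)=(\tilde y,\tilde z)$ rotate the circle of radius $\rho$ about the center of the square through an angle $\alpha(\rho)$. Choose $\alpha\not\equiv0$ smooth, $C^1$-small, and compactly supported in $(0,\frac12)$. Then $(y,\tilde z)$ are coordinates on the square. Since $\varphi$ preserves area, $z\,dy+\tilde y\,d\tilde z=dC_1$ for a function $C_1(y,\tilde z)$ that equals $y\tilde z$ near the boundary. This is a smooth copula with density $\partial z/\partial\tilde z>0$. With $C_0=yz$, formula (3) shows that the round trip is $\varphi$.

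For every $C^\infty$-nearby density, the round trip is a nearby diffeomorphism of the square. It preserves a measure with positive density, so closed curves around the center meet their images. Theorem A.3, applied on an annulus where $\alpha'\neq0$, gives an invariant disc. Predict $1$ on this disc when $A=0$, and on its counterfactual image when $A=1$. Predict $0$ elsewhere. The image is the same in both DAGs, so this predictor is fair in both. ∎

## C Additional related work

**Known graphs.** The use of noise variables as fair features goes back to [1], and the use of conditional quantiles to [2]. Fair representations and optimal fair predictors for a given causal model are studied in [3, 4]. Russell et al. [14] seek approximate fairness over an explicit list of models. Fawkes and Evans [15] show that almost every discrete model admits only functions of non-descendants.

**Equivalence classes.** The possible parent sets of a node are characterized in [19, 20]. The nonemptiness of $[\mathcal G^+]$ also follows from [19], and Theorem 5.2 builds on the observation in [20] that possible total effects are determined by these parent sets. Park and Lee [21] identify counterfactual probabilities from an equivalence class for discrete variables, without monotonicity. That problem differs from finding the predictors that are invariant when the counterfactuals are not identified.

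**Transport maps and ergodicity.** The rank coordinates are a Rosenblatt transform. The relation between such transports and counterfactuals is studied in [22], and their invariance across linear extensions of one partial order in [23]. Our Baire category argument follows the strategy of Oxtoby and Ulam [24]. Their theorem does not apply directly, because our maps must arise from a density that is Markov to $\mathcal G$. The oscillating perturbation in B.4.4 is motivated by the random-phase description of the standard map [25].
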